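# Exact Subspaces Can Hurt Trace Norm Tensor Completion under Nonuniform Sampling: Example and Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—The trainable subspace model of Long, Zhu, Liu, Comon and Liu completes a tensor by minimizing a weighted sum of two trace norms, one for a component inside trained subspaces and one for a private component. We determine its worst-case sample complexity under the best weights, up to one logarithm. The tensor has fixed order $D\ge3$, side $I$, bounded entries and Tucker rank at most $R$. It lies exactly in known incoherent subspaces of dimension $K\le I/2$, with $K/R$ above a constant. Entries are drawn without noise from an arbitrary distribution, under which the mean absolute error is measured. Put $\rho=(K/R)^{1/(D+1)}$. Ignoring the subspaces takes $\Theta(RI^{D-1})$ samples. Enforcing them takes $\rho RK^{D-1}$ samples, up to a logarithm, which is polynomially more when $K$ is near $I$ and $R$ is fixed. No choice of weights, even a data-dependent one, improves on the smaller of these two orders. Moreover, every fixed private-to-shared weight ratio of at least $2^{(D+5)/2}$ needs $\Omega(\rho RI^{D-1})$ samples. At such weights, correct subspace information increases the worst-case sample complexity by a factor of order at least $\rho$.**

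***Index Terms*—tensor completion, subspace information, sample complexity, lower bound, tensor trace norm, nonuniform sampling**

## I. Introduction

Tensor completion predicts the missing entries of a low rank array from the observed ones. A standard convex method minimizes the sum of the trace norms of the unfoldings [2]. Under uniform sampling and incoherence conditions, about $RI^{D-1}$ entries suffice for it, up to logarithms [3].

Long et al. [1] add auxiliary data to this method. Their model, TS4LRTC, first trains a $K$-dimensional subspace for each mode. It then fits the observations by a shared component inside these subspaces plus an unrestricted private component. From a Rademacher bound that holds for every sampling distribution, they obtain the sample complexity $O(R\log K)$ with fully shared subspaces, against $O(R\log I)$ without them.

These expressions suppress squared Frobenius norms, which are of order $I^D$ when the entries are of order one. After the row norms of incoherent factors are taken into account, the bounds become $RK^D\log K$ and $RI^D\log I$. Both exceed the number of unknowns. This leaves three questions:

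- How many samples does the model need when the sampling distribution is arbitrary?
- Are correct subspaces always at least as good as no subspaces?
- How much can be gained by tuning the two weights?

The second question might seem trivial. If trace norm minimization recovers a tensor exactly, it still does so after true linear constraints are added. We show that prediction error has no such monotonicity.

### A. Contributions

Let $L=\lambda_{\mathcal Y}/\lambda_{\mathcal G}$ be the ratio of the private weight to the shared weight. Our results concern noise-free observations of bounded tensors of order $D\ge3$, and mean absolute error.

1) For $K\le I/2$ and $K/R$ above a constant, we construct one instance with exact, incoherent subspaces that gives a lower bound for every $L$ (Theorem 1).

2) Without subspaces, we prove that $O(RI^{D-1})$ samples suffice under every sampling distribution, with no logarithm and no reweighting (Theorem 2). The example therefore separates two methods, and not only two upper bounds.

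3) For enforced exact, incoherent subspaces, we match the lower bound up to one logarithm (Theorem 3). Up to this logarithm, the subspaces improve the worst-case order exactly when $K$ is below $I(R/I)^{1/D^2}$.

Table I gives the case of third order and rank one.

**TABLE I.** Worst-case sample complexity for $D=3$, $R=1$, and exact incoherent subspaces of large dimension $K\le I/2$.

| Weight ratio | Sample complexity |
|---|---|
| $L\le1$ (subspaces ignored) | $\Theta(I^2)$ |
| fixed finite $L\ge16$ | $\Omega(I^2K^{1/4})$ |
| $L=\infty$ (subspaces enforced) | $K^{9/4}$, up to $\log K$ |
| best $L$ | $\min\{I^2,K^{9/4}\}$, up to $\log K$ |

### B. Paper organization

Section II collects notation, tools and earlier work. Section III states the bounds and builds the example. Section IV discusses extensions and limits, and Section V concludes. The longer proofs are in the appendices.

## II. Notations and preliminaries

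### A. Notations

Table II lists the main symbols. The letters $c,C$ denote positive constants that depend only on $D$ and may change from line to line.

**TABLE II.** Notations.

| Symbol | Description |
|---|---|
| $\omega=(i_1,\dots,i_D)\in[I]^D$ | position of an entry |
| $\mathbf X_{(d)}$ | mode-$d$ unfolding of $\mathcal X$ |
| $\mathbf A_d\in\mathbb R^{I\times K}$, $\mathbf A_d(i)$ | orthonormal basis of a trained subspace, its $i$th row |
| $P$, $n$, $\mathbb O$ | sampling distribution, sample size, set of observed positions |
| $\otimes$, $\circ$, $\times_d$ | tensor, entrywise and mode-$d$ products |
| $\rho$, $L_0$ | $(K/R)^{1/(D+1)}$, $2^{(D+5)/2}$ |

### B. Preliminaries on tensor norms and random processes

**Definition 1 (norms).** We write
$$\|\mathcal X\|_*=\frac1D\sum_{d=1}^D\|\mathbf X_{(d)}\|_*,\qquad \|\mathcal X\|=\max_d\|\mathbf X_{(d)}\|,$$
where the matrix norms are the trace norm and the spectral norm. A tensor has *rank at most $r$* if all its unfoldings do. We have
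$$|\langle\mathcal W,\mathcal X\rangle|\le\|\mathcal W\|\,\|\mathcal X\|_*,\qquad \|\mathcal X\|_*\le\sqrt r\,\|\mathcal X\|_{\rm F}\ \text{ if $\mathcal X$ has rank at most } r. \tag{1}$$
A mode product with a matrix that has orthonormal columns preserves the nonzero singular values of every unfolding [1, Appendix A].

**Definition 2 (shared tensors, incoherence).** Let $\mathbb V=\operatorname{col}(\mathbf A_1)\otimes\dots\otimes\operatorname{col}(\mathbf A_D)$. A tensor is *fully shared* if it belongs to $\mathbb V$. The subspaces are *$\mu$-incoherent* if $\|\mathbf A_d(i)\|_2^2\le\mu K/I$ for all $d,i$.

We use three published inequalities.

**Fact 1 (Latała [18]).** If $\mathbf M$ has independent centered entries, then
$$\mathbb E\|\mathbf M\|\le C\Big[\max_i\Big(\sum_j\mathbb EM_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EM_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EM_{ij}^4\Big)^{1/4}\Big].$$

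**Fact 2 (contraction [19, Ch. 4]).** Let $\varepsilon_i$ be independent uniform signs, and let $\phi_i$ be 1-Lipschitz with $\phi_i(0)=0$. Over any bounded set of vectors $t$, we have $\mathbb E\sup_t\sum_i\varepsilon_i\phi_i(t_i)\le\mathbb E\sup_t\sum_i\varepsilon_it_i$.

**Fact 3 (dual Sudakov inequality [19, Ch. 3]).** Let $\nu$ be a seminorm on a Euclidean space and $g$ a standard Gaussian vector. The Euclidean unit ball is covered by $\exp(C(\mathbb E\nu(g))^2/u^2)$ balls of $\nu$-radius $u$.

### C. Related works

*1) Completion with subspace information:* Known subspaces reduce the number of uniform samples needed for matrices [4]. The two-component matrix model is due to Chiang, Hsieh and Dhillon [5]. Yang and Ma [6] treat noise and inexact subspaces. For tensors, gains from side information are proved in [7], [8], [9], for other algorithms and under uniform sampling.

*2) Trace norms under arbitrary sampling:* The closest upper bounds are those of Shamir and Shalev-Shwartz [10] and their inductive version by Ledent et al. [11]. Applied to one unfolding, with a bounded Lipschitz loss, they give $\sqrt R\,I^{D-1/2}$ and $\sqrt R\,K^{D-1/2}$ samples, up to logarithms. For exact observations, Theorems 2 and 3 lower these exponents to $D-1$ and $D^2/(D+1)$, and Theorem 1 shows that both are optimal for the model.

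The closest tensor lower bound is the order $RI^{D-1}$ of Mu et al. [12], for exact recovery from Gaussian measurements without subspaces. Salakhutdinov and Srebro [13] showed that distributions on two blocks of unequal size can defeat the matrix trace norm. Our example borrows that block structure. Its new ingredient is a true linear relation that carries an overfitted pattern from one block to the other and amplifies it.

*3) Proof techniques:* The smoothed marginals in Appendix C come from Foygel et al. [14], although we use them only in the analysis. The use of Fact 1 follows [10]. Appendix D splits a norm ball into a low rank part and a small remainder, as Ledent and Alves [15] do for matrices, and applies the double sampling argument of [16].

## III. Model and analysis

### A. Model

Throughout, $D\ge3$, and the unknown $\mathcal T\in\mathbb R^{I\times\dots\times I}$ has rank at most $R$ and entries in $[-1,1]$. We draw $n$ positions independently from $P$ and observe $\mathcal T$ there. Model (15)–(16) of [1], divided by $\lambda_{\mathcal G}$, is
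$$\min_{\mathcal Z\in\mathbb V,\ \mathcal Y}\ \|\mathcal Z\|_*+L\|\mathcal Y\|_*\qquad\text{s.t.}\quad(\mathcal Z+\mathcal Y)_{\mathbb O}=\mathcal T_{\mathbb O}. \tag{2}$$
For $L=\infty$ we impose $\mathcal Y=0$. For $L=0$ we impose $\mathcal Z=0$ and minimize $\|\mathcal Y\|_*$. A *solution* is the sum $\hat{\mathcal X}=\hat{\mathcal Z}+\hat{\mathcal Y}$ of a minimizing pair, and its error is
$$\operatorname{err}(\hat{\mathcal X})=\sum_\omega P(\omega)\,|\hat{\mathcal X}(\omega)-\mathcal T(\omega)|.$$

### B. Bounds on the prediction error

**Theorem 1.** There is $c=c(D)>0$ such that the following holds whenever $1\le R\le cK$ and $K\le I/2$. There exist 4-incoherent subspaces, a fully shared $\mathcal T$ of rank at most $R$ with entries in $\{0,\pm1\}$, and a distribution $P$ with this property. For each $n$, with probability at least $0.9$, all solutions of (2) have $\operatorname{err}(\hat{\mathcal X})\ge1/8$, simultaneously for all $L\in[0,\infty]$ that satisfy

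(i) $L<L_0$ and $n\le cRI^{D-1}$, or

(ii) $L\ge L_0$ and $n\le c\,\rho R\max\{K^{D-1},\,I^{D-1}/L^2\}$.

*Proof:* See Section III-C.

Because the statement is simultaneous in $L$, it covers weights chosen after seeing the data, or even after seeing $\mathcal T$.

**Theorem 2.** Let $0\le L\le1$ and $n\ge RI^{D-1}$. For every $P$ and every $\mathcal T$, shared or not,
$$\mathbb E\sup_{\hat{\mathcal X}}\operatorname{err}(\hat{\mathcal X})\le C\sqrt{RI^{D-1}/n},$$
where the supremum is over all solutions.

*Proof:* See Appendix C.

**Theorem 3.** Let $L=\infty$, let the subspaces be $\mu$-incoherent, and let $\mathcal T$ be fully shared. For every $P$ and $n\ge\max\{2,K^{D^2/(D+1)}\}$, with probability at least $1-1/n$, all solutions satisfy
$$\operatorname{err}(\hat{\mathcal X})\le C\sqrt{R(\mu K)^D}\,\Big(\frac{\log n}{n}\Big)^{(D+1)/(2D)}.$$

*Proof:* See Appendix D.

### C. Construction of the example

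The example has a large *driver* block and a small *test* block. Only a sparse pattern of driver cells is sampled. Fitting this pattern alone costs less than fitting $\mathcal T$, because $\mathcal T$ also occupies many unsampled *anchor* indices. The subspaces copy the fitted pattern into the test block, where $\mathcal T$ is zero. On the way, the pattern is amplified and is spread over all cells by a Hadamard matrix.

*1) Parameters:* Rounding $R$ down to a power of two changes only constants, so assume that it is one. Put $b=2^{4D+7}$. Let $m$ be the largest power of two with
$$m^{1+1/D}\le\frac{K}{8(b+2)R}.$$
For $c$ small enough, $m\ge2$. Set
$$N_1=\Big\lfloor\frac{I}{2(b+2)Rm}\Big\rfloor,\quad N_2=\Big\lceil\frac IK\Big\rceil,\quad a=\sqrt{N_1/N_2},\quad M=R^Dm^{D-1},\quad\tau=\sqrt{R(RmN_1)^D}.$$
We have $N_1\ge I/(4(b+2)Rm)$ and $N_2\le2I/K$, so $a^2\ge m^{1/D}$. Together with the maximality of $m$, this gives
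$$a^D\ge\sqrt m,\qquad N_2\le N_1,\qquad\tau^2\ge cRI^D,\qquad(Rm)^D\ge c\rho RK^{D-1}. \tag{3}$$

*2) Patterns:* Identify $[m]$ and $[R]$ with vector spaces over $\mathbb F_2$, with addition $\oplus$. Let $\mathbf H(i,j)=m^{-1/2}(-1)^{\langle i,j\rangle}$, a symmetric orthogonal matrix. For $\mathbf j\in[m]^D$ and $\mathbf r\in[R]^D$, define
$$\mathcal S(\mathbf j)=\mathbf 1\{j_1\oplus\dots\oplus j_D=0\},\qquad\tilde{\mathcal S}=\mathcal S\times_1\mathbf H,\qquad\Theta(\mathbf r)=(-1)^{\langle r_1,\,r_2\oplus\dots\oplus r_D\rangle}.$$
All entries of $\tilde{\mathcal S}$ are $\pm m^{-1/2}$. In every unfolding of $\mathcal S$, the rows have disjoint supports of size $m^{D-2}$. Also, $\Theta/\sqrt R$ is the tensor $\tilde{\mathcal S}$ with $R$ in place of $m$. Hence
$$\|\mathcal S\|=\|\tilde{\mathcal S}\|=m^{(D-2)/2},\qquad\|\Theta\|=R^{(D-1)/2}. \tag{4}$$

*3) Subspaces:* For $r\in[R]$ and $j\in[m]$, choose disjoint subsets of $[I]$:

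- an anchor group $\mathbb B_r$ of size $bmN_1$;
- a driver group $\mathbb D_{r,j}$ of size $N_1$;
- a test group $\mathbb T_{r,j}$ of size $N_2$.

These use at most $(b+2)RmN_1\le I/2$ indices. Split the other indices into $K-R(m+1)$ spare groups, each of size at least $\lfloor I/(2K)\rfloor\ge I/(4K)$.

Put $\mathbf H_1=\mathbf H$, and let $\mathbf H_d$ be the identity for $d\ge2$. The space $\operatorname{col}(\mathbf A_d)$ consists of the vectors $x$ that are constant on every group and satisfy
$$x=\begin{cases}z_r&\text{on }\mathbb B_r,\\ z_r+y_r(j)&\text{on }\mathbb D_{r,j},\\ a\,(\mathbf H_dy_r)(j)&\text{on }\mathbb T_{r,j}\end{cases} \tag{5}$$
for some $z_r\in\mathbb R$ and $y_r\in\mathbb R^m$. The values on the spare groups are free, so the dimension is $K$.

The quantity $\|\mathbf A_d(i)\|_2^2$ is the largest value of $x(i)^2$ over unit vectors of this space. It is at most the reciprocal of the size of the group containing $i$. The subspaces are therefore 4-incoherent.

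*4) Tensor and distribution:* Let $u_r$ be the indicator of $\mathbb B_r\cup\bigcup_j\mathbb D_{r,j}$. It has the form (5) in every mode. Define
$$\mathcal T=\sum_{\mathbf r}\Theta(\mathbf r)\,u_{r_1}\otimes\dots\otimes u_{r_D}.$$
This tensor is fully shared, has rank at most $R$, and has entries in $\{0,\pm1\}$.

The *driver cell* $(\mathbf r,\mathbf j)$ is $\prod_d\mathbb D_{r_d,j_d}$, and the *test cell* $(\mathbf r,\mathbf j)$ is $\prod_d\mathbb T_{r_d,j_d}$. A driver cell is *active* if $\mathcal S(\mathbf j)=1$. There are $M$ active driver cells and $Mm$ test cells. The distribution $P$ spreads mass $1/2$ uniformly over the union of the active driver cells, and mass $1/2$ uniformly over the union of the test cells.

The next two lemmas show that every cheap pair predicts badly, and that (2) selects a cheap pair.

**Lemma 1.** If $\mathcal Z\in\mathbb V$ and
$$\|\mathcal Z\|_*\le L_0\tau/2,\qquad\|\mathcal Y\|_*\le\tau/2, \tag{6}$$
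then $\operatorname{err}(\mathcal Z+\mathcal Y)\ge1/8$.

*Proof:* See Appendix A.

**Lemma 2.** For each $n$, with probability at least $0.9$, every minimizing pair of (2) satisfies (6), simultaneously for all $L$ as in (i) or (ii).

*Proof:* See Appendix B.

Theorem 1 follows by combining the two lemmas.

### D. Effect of the weight ratio on sample complexity

Consider all instances with 4-incoherent subspaces, a fully shared $\mathcal T$, and any $P$. Let $n^*(L)$ be the least $n_0\ge1$ such that, for every instance and every $n\ge n_0$, all solutions have error at most $1/10$ with probability at least $0.9$.

**Corollary 1.** If $1\le R\le cK$ and $K\le I/2$, then
$$\begin{aligned}cRI^{D-1}&\le n^*(L)\le CRI^{D-1}&&(L\le1),\\ c\rho RI^{D-1}/L^2&\le n^*(L)&&(L\ge L_0),\\ c\rho RK^{D-1}&\le n^*(\infty)\le C\rho RK^{D-1}\log K.\end{aligned}$$
With $n_{\rm opt}=R\min\{I^{D-1},\rho K^{D-1}\}$, we also have
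$$c\,n_{\rm opt}\le\inf_Ln^*(L)\le C\,n_{\rm opt}\log K.$$

*Proof:* Theorem 1 gives the lower bounds. Theorem 2 and Markov's inequality give the first upper bound. Theorem 3 gives the second, since $\rho RK^{D-1}=(RK^D)^{D/(D+1)}\le K^D$. Choosing the better of $L=0$ and $L=\infty$ gives the last. ∎

The two terms of $n_{\rm opt}$ meet at $K=I(R/I)^{1/D^2}$. For $D=3$ and $R=1$, this is $K=I^{8/9}$.

## IV. Discussions

*1) Other mode weights and soft constraints:* Every norm estimate in Appendices A and B holds for each unfolding separately. Theorem 1 therefore remains true if the two trace norms use arbitrary convex mode weights, the $\alpha_d$ and $\gamma_d$ of [1]. It also remains true if the constraint in (2) is replaced by a nonnegative penalty that vanishes on exact fits. Indeed, Lemma 2 compares the minimizer only with exact fits, and Lemma 1 does not use the observations.

*2) Partially shared subspaces:* Suppose that the unknown tensor may be the sum of a shared and a private component, each bounded and of rank at most $R$. With $R\le cK$ and $K\le I/2$, the best weights then need $\Theta(RI^{D-1})$ samples in the worst case. The upper bound is Theorem 2, after rescaling.

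For the lower bound, take $R$ groups of size $\lfloor I/(2R)\rfloor$, with $s\ge I/4$ indices in total. Let $\mathcal T$ equal $\Theta(\mathbf r)$ on the products of these groups and zero elsewhere, and let $P$ be uniform on its support. Let the subspaces be spanned by the indicators of $K$ nearly equal groups of the other indices. Every $\mathcal Z\in\mathbb V$ vanishes on the support of $P$, so $L=\infty$ is infeasible.

For finite $L$, we have $\|\hat{\mathcal Y}\|_*\le\sqrt{nI}$ by the first step of Appendix B. Pairing with $\mathcal T/s^D$, whose norm $\|\cdot\|$ is $(Rs^D)^{-1/2}$, gives $\operatorname{err}(\hat{\mathcal X})\ge1-\sqrt{nI/(Rs^D)}$.

*3) Limits of the results:* The lower bounds concern model (2), and other estimators can need far fewer samples [17]. The example uses nonuniform sampling, so it does not contradict the experiments in [1]. Its error bound implies the same bound on the root mean squared error, but we do not prove it for clipped predictions. For an individual ratio $1<L<\infty$, we prove only lower bounds on $n^*(L)$.

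## V. Conclusions

For bounded, fully shared tensors observed without noise under arbitrary sampling, we have found the best worst-case sample complexity of the trainable subspace model, up to a logarithm. It is attained either by enforcing the incoherent subspaces or by discarding them, and the choice changes at $K=I(R/I)^{1/D^2}$. A fixed finite weight ratio of at least $L_0$ is worse than discarding them by a factor of order at least $(K/R)^{1/(D+1)}$. This loss occurs with exact subspaces, so it is not caused by training error.

## Appendix A: Proof of Lemma 1

Let $\beta_r$, $\delta_{r,j}$ and $\eta_{r,j}$ be the uniform probability vectors on $\mathbb B_r$, $\mathbb D_{r,j}$ and $\mathbb T_{r,j}$. Define $\mathcal W=\mathcal W_1-\mathcal W_2$, where
$$\mathcal W_1=\frac1M\sum_{\mathbf r,\mathbf j}\Theta(\mathbf r)\mathcal S(\mathbf j)\bigotimes_d\delta_{r_d,j_d},\qquad\mathcal W_2=\frac1{Ma^D}\sum_{\mathbf r,\mathbf j}\Theta(\mathbf r)\tilde{\mathcal S}(\mathbf j)\bigotimes_d\eta_{r_d,j_d}.$$

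*Step 1: comparison with $P$.* The tensor $\mathcal T$ equals $\Theta(\mathbf r)$ on driver cells and zero on test cells. Thus $\langle\mathcal W,\mathcal T\rangle=1$.

On active driver cells, $|\mathcal W|=1/(MN_1^D)=2P$. On test cells, (3) gives
$$|\mathcal W|=\frac1{M\sqrt m\,a^DN_2^D}\le\frac1{MmN_2^D}=2P.$$
Elsewhere $\mathcal W=0$. Therefore every tensor $\mathcal X$ satisfies
$$2\operatorname{err}(\mathcal X)\ge1-\langle\mathcal W,\mathcal X\rangle. \tag{7}$$

*Step 2: the spectral norm.* The vectors $\sqrt{N_1}\,\delta_{r,j}$ are orthonormal, and so are the vectors $\sqrt{N_2}\,\eta_{r,j}$. The unfoldings of the coefficient tensors are Kronecker products. By (4) and $a^2N_2=N_1$,
$$\|\mathcal W_1\|=\|\mathcal W_2\|=\frac{R^{(D-1)/2}m^{(D-2)/2}}{MN_1^{D/2}}=\frac1\tau.$$
In each unfolding, the two tensors occupy disjoint rows and disjoint columns. Hence $\|\mathcal W\|=1/\tau$.

*Step 3: cancellation on $\mathbb V$.* Let $\mathcal Z=x^1\otimes\dots\otimes x^D$, where $x^d$ has parameters $z^d_r,y^d_r$ in (5). Since $\mathbf H$ is orthogonal,
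$$\langle\mathcal W,\mathcal Z\rangle=\frac1M\sum_{\mathbf r,\mathbf j}\Theta(\mathbf r)\mathcal S(\mathbf j)\Big[\prod_d\big(z^d_{r_d}+y^d_{r_d}(j_d)\big)-\prod_dy^d_{r_d}(j_d)\Big].$$
Expand the bracket as a sum over proper subsets $J\subsetneq[D]$, with a factor $y$ for $d\in J$ and a factor $z$ otherwise. If $\mathbf j$ is uniform on the support of $\mathcal S$, its coordinates in such a $J$ are independent and uniform. Each factor $y^d_{r_d}(j_d)$ may thus be replaced by its mean over $j_d$.

This mean is $\langle\zeta_{r_d},x^d\rangle$, where $\zeta_r=m^{-1}\sum_j\delta_{r,j}-\beta_r$. Also $z^d_r=\langle\beta_r,x^d\rangle$. By linearity, $\langle\mathcal W,\mathcal Z\rangle=\langle\mathcal W',\mathcal Z\rangle$ for all $\mathcal Z\in\mathbb V$, where
$$\mathcal W'=\sum_{J\subsetneq[D]}R^{-D}\sum_{\mathbf r}\Theta(\mathbf r)\bigotimes_d\psi^{J,d}_{r_d},\qquad\psi^{J,d}_r=\begin{cases}\zeta_r,&d\in J,\\ \beta_r,&d\notin J.\end{cases}$$

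We have $\|\beta_r\|_2^2=1/(bmN_1)$ and $\|\zeta_r\|_2^2\le2/(mN_1)$. Vectors with different $r$ have disjoint supports, and every term contains at least one factor $\beta$. So (4) gives
$$\|\mathcal W'\|\le2^DR^{-(D+1)/2}\,2^{D/2}b^{-1/2}(mN_1)^{-D/2}=\frac1{2L_0\tau}.$$

Under (6), inequality (1) now yields $\langle\mathcal W,\mathcal Z+\mathcal Y\rangle\le1/4+1/2$. The lemma follows from (7). ∎

## Appendix B: Proof of Lemma 2

We compare the minimizer with three feasible pairs.

*1) The private component stores the sample:* Take $\mathcal Z=0$, and let $\mathcal Y$ equal $\mathcal T$ on $\mathbb O$ and zero elsewhere. By (1), $\|\mathcal Y\|_*\le\sqrt{nI}$. For finite $L$, optimality gives
$$\|\hat{\mathcal Y}\|_*\le\sqrt{nI},\qquad\|\hat{\mathcal Z}\|_*\le L\sqrt{nI}.$$
In case (i), (3) gives $\sqrt{nI}\le\tau/2$, and (6) follows.

In case (ii) we have $L\ge L_0$. It is then enough to find a feasible pair with objective value at most $L_0\tau/2=2^{(D+3)/2}\tau$.

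Let $v_d(r,y)$ be the vector (5) in mode $d$ with $y_r=y$ and all other parameters zero. Then
$$\langle v_d(r,y),v_d(r',y')\rangle=2N_1\langle y,y'\rangle\,\mathbf 1\{r=r'\}.$$
Define
$$\mathcal Z_0=\sum_{\mathbf r}\ \sum_{\mathbf j:\,\mathcal S(\mathbf j)=1}\Theta(\mathbf r)\,v_1(r_1,e_{j_1})\otimes\dots\otimes v_D(r_D,e_{j_D}). \tag{8}$$
This tensor agrees with $\mathcal T$ on the active driver cells and has modulus $a^D/\sqrt m$ on the test cells. Its rank is at most $Rm$, and $\|\mathcal Z_0\|_{\rm F}^2=M(2N_1)^D$. Hence $\|\mathcal Z_0\|_*\le2^{D/2}\tau$.

*2) The private component corrects the test samples:* Suppose that $L$ is finite and $n\le c\rho RI^{D-1}/L^2$. By (3) and $N_2\ge I/K$, we have $L^2n\le(Rm)^DN_2^{D-1}$.

Let $\mathcal Y_0$ equal $-\mathcal Z_0$ at the observed test positions and zero elsewhere. The pair $(\mathcal Z_0,\mathcal Y_0)$ is feasible. The rank of $\mathcal Y_0$ is at most $RmN_2$, the number of test indices. Therefore
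$$\|\mathcal Y_0\|_*^2\le RmN_2\cdot\frac{na^{2D}}m=\frac{n\tau^2}{(Rm)^DN_2^{D-1}}\le\frac{\tau^2}{L^2}.$$
The objective value is at most $(2^{D/2}+1)\tau\le2^{(D+3)/2}\tau$, for every sample.

*3) The shared component corrects the test samples:* Suppose that $n\le c\rho RK^{D-1}$. By (3), we may assume
$$p:=\frac{n}{2(Rm)^D}\le\frac1{20(b+1)}.$$
Each term of (8) is determined by $(\mathbf r,j_2,\dots,j_D)$. For this term, let $O$ be the set of $i\in[m]$ such that the test cell $(\mathbf r,(i,j_2,\dots,j_D))$ contains an observation. We replace the first factor of the term by a vector $x\in\operatorname{col}(\mathbf A_1)$ that equals one on $\mathbb D_{r_1,j_1}$ and zero on $\mathbb T_{r_1,i}$ for all $i\in O$.

- If $|O|\le m/2$, let $\mathbf Q$ be the coordinate projection onto the complement of $O$. Put $y=\frac m{m-|O|}\mathbf H\mathbf Q\mathbf He_{j_1}$ and $x=v_1(r_1,y)$. Then $y(j_1)=1$, the vector $\mathbf Hy$ vanishes on $O$, and $\|y\|_2^2=m/(m-|O|)\le2$. Thus $\|x\|_2^2\le4N_1$.
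- If $|O|>m/2$, call the term *crowded* and put $x=u_{r_1}$. Then $\|x\|_2^2=(b+1)mN_1$.

The modified terms have disjoint supports. Their sum $\mathcal Z_1\in\mathbb V$ agrees with $\mathcal T$ on all active driver cells and on every test cell that contains an observation. So $(\mathcal Z_1,0)$ is feasible.

Any $k$ specified test cells all contain observations with probability at most $p^k$, by a union bound over $k$ distinct draws. A term is therefore crowded with probability at most $2^mp^{m/2}=(4p)^{m/2}$. Since $m$ is even and $4p\le1/2$, we have $m(4p)^{m/2}\le8p$.

The expected sum of $\|x\|_2^2$ over crowded terms is thus at most $8p(b+1)N_1M\le0.4N_1M$. With probability at least $0.9$, this sum is at most $4N_1M$. On that event, which does not depend on $L$,
$$\|\mathcal Z_1\|_{\rm F}^2\le8N_1M(2N_1)^{D-1}.$$
The rank of $\mathcal Z_1$ is at most $R(m+1)\le2Rm$. Hence $\|\mathcal Z_1\|_*^2\le2^{D+3}\tau^2$, as required. ∎

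## Appendix C: Proof of Theorem 2

For $0<L\le1$, we have $L\|\hat{\mathcal X}\|_*\le\|\hat{\mathcal Z}\|_*+L\|\hat{\mathcal Y}\|_*$. Comparing with pairs $(0,\mathcal X)$ shows that $\hat{\mathcal X}$ minimizes $\|\mathcal X\|_*$ subject to $\mathcal X_{\mathbb O}=\mathcal T_{\mathbb O}$. For $L=0$ this is the definition. Put $\kappa=\sqrt{RI^{D-1}}$.

*Step 1: the norm of a solution cannot concentrate on few slices.* Factor $\hat{\mathbf X}_{(d)}=\mathbf U_d\mathbf V_d^{\rm T}$ with $\|\mathbf U_d\|_{\rm F}^2=\|\mathbf V_d\|_{\rm F}^2=\|\hat{\mathbf X}_{(d)}\|_*$. The rows of $\mathbf V_d$ are indexed by $i_{\ne d}=(i_e)_{e\ne d}$. For a mode $e$ and a nonnegative $q\in\mathbb R^I$, set
$$s_{e,e}(q)=\sum_iq(i)\|\mathbf U_e(i)\|_2^2,\qquad s_{d,e}(q)=\sum_{i_{\ne d}}q(i_e)\|\mathbf V_d(i_{\ne d})\|_2^2\quad(d\ne e).$$
We claim that
$$\sum_ds_{d,e}(q)\le D\kappa\|q\|_2. \tag{9}$$

Let $\mathbf Q=\operatorname{diag}(q)$. For $t>0$, the tensor
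$$\mathcal X^t=\hat{\mathcal X}\times_e(\mathbf{Id}-t\mathbf Q)+t\,\mathcal T\times_e\mathbf Q$$
still fits the observations. In unfolding $d$, its first term rescales the rows of exactly one of $\mathbf U_d$ and $\mathbf V_d$. The tensor $\mathcal T\times_e\mathbf Q$ has rank at most $R$ and Frobenius norm at most $I^{(D-1)/2}\|q\|_2$. Using $\|\mathbf U\mathbf V^{\rm T}\|_*\le(\|\mathbf U\|_{\rm F}^2+\|\mathbf V\|_{\rm F}^2)/2$, we get
$$\|\mathbf X^t_{(d)}\|_*\le\|\hat{\mathbf X}_{(d)}\|_*-t\,s_{d,e}(q)+t\kappa\|q\|_2+O(t^2).$$
Sum over $d$, use optimality, and let $t\downarrow0$. This proves (9). The argument fails with enforced subspaces, because $\mathcal X^t$ need not lie in $\mathbb V$.

*Step 2: a fixed class that contains the error.* Let $p_d(i)$ be the mode-$d$ marginal of $P$ plus $1/I$, so that $\sum_ip_d(i)=2$. For each $d$ fix a mode $d'\ne d$, and put
$$w_d(\omega)=\big(p_d(i_d)\,p_{d'}(i_{d'})\big)^{1/4}.$$
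In unfolding $d$, this is a row weight times a column weight. By (9),
$$\|(w_d\circ\hat{\mathcal X})_{(d)}\|_*\le\big(s_{d,d}(\sqrt{p_d})\,s_{d,d'}(\sqrt{p_{d'}})\big)^{1/2}\le\sqrt2D\kappa.$$
The tensor $w_d\circ\mathcal T$ has rank at most $R$. Its squared Frobenius norm is at most $2I^{D-1}$, since $\sum_i\sqrt{p_d(i)}\le\sqrt{2I}$. As $\sqrt2(D+1)\le2D$, the error $\hat{\mathcal X}-\mathcal T$ belongs to
$$\mathbb F=\{\Delta:\ \|(w_d\circ\Delta)_{(d)}\|_*\le2D\kappa\ \text{ for all }d\}.$$

*Step 3: elements of $\mathbb F$ that vanish on the sample.* Let
$$f(\mathbb O)=\sup\Big\{\sum_\omega P(\omega)|\Delta(\omega)|:\ \Delta\in\mathbb F,\ \Delta_{\mathbb O}=0\Big\}.$$
This function is nonincreasing in $\mathbb O$. A Poisson variable of mean $n/2$ is at most $n$ with probability at least $1/2$. At the cost of a factor two, we may therefore bound $\mathbb Ef$ with that Poisson number of draws.

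Positions are now observed independently, with probabilities $\pi_\omega=1-e^{-\lambda_\omega}$, where $\lambda_\omega=nP(\omega)/2$. Put
$$\xi_\omega=P(\omega)\big(1-\mathbf 1\{\omega\in\mathbb O\}/\pi_\omega\big),$$
with $\xi_\omega=0$ if $P(\omega)=0$. These variables are independent and centered. Dropping the index $\omega$, we have
$$\mathbb E\xi^2=\frac{P^2}{e^\lambda-1}\le\min\Big\{\frac{2P}n,\frac4{n^2}\Big\},\qquad\mathbb E\xi^4=P^4e^{-\lambda}\Big(1+\frac1{(e^\lambda-1)^3}\Big)\le\frac{24P}{n^3}. \tag{10}$$
Here we used $e^\lambda-1\ge\max\{\lambda,\lambda^2\}$ and $\lambda^3e^{-\lambda}\le2$.

If $\Delta_{\mathbb O}=0$, then $\sum P|\Delta|=\sum\xi|\Delta|$. Symmetrization, followed by Fact 2 conditionally on $\xi$, gives
$$\mathbb Ef\le2\,\mathbb E\sup_{\Delta\in\mathbb F}\sum_\omega\varepsilon_\omega\xi_\omega\Delta(\omega).$$

Assign each $\omega$ to the first mode $d$ that minimizes $p_d(i_d)$. On positions assigned to $d$, we have $w_d(\omega)^2\ge p_d(i_d)\ge1/I$. Let $\mathbf M_d$ be the mode-$d$ unfolding of the tensor that equals $\varepsilon_\omega\xi_\omega/w_d(\omega)$ on these positions and zero elsewhere. By duality,
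$$\mathbb Ef\le4D\kappa\sum_d\mathbb E\|\mathbf M_d\|.$$

By (10), the variances in a row of $\mathbf M_d$ sum to at most $2/n$. A column has $I$ entries, so its variances sum to at most $4I^2/n^2$. All fourth moments sum to at most $24I^2/n^3$. Fact 1 gives $\mathbb E\|\mathbf M_d\|\le C(n^{-1/2}+I/n)$.

Finally, $I\le\kappa$ because $D\ge3$. Thus $\mathbb Ef\le C(\kappa/\sqrt n+\kappa^2/n)$, which proves the theorem for $n\ge\kappa^2$. ∎

## Appendix D: Proof of Theorem 3

Put $x_\omega=(I/(\mu K))^{D/2}\bigotimes_d\mathbf A_d(i_d)$, so that $\|x_\omega\|_{\rm F}\le1$. Let $\mathbb G$ be the set of $K\times\dots\times K$ tensors all of whose unfoldings have trace norm at most one.

Since $\mathcal T$ is feasible, $\|\hat{\mathcal X}-\mathcal T\|_*\le2\sqrt{RI^D}$. Passing to the core tensor, we can write
$$(\hat{\mathcal X}-\mathcal T)(\omega)=2D\sqrt{R(\mu K)^D}\,\langle\Delta,x_\omega\rangle, \tag{11}$$
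where $\Delta\in\mathbb G$ and $\langle\Delta,x_\omega\rangle=0$ on $\mathbb O$. For $1/n\le u\le1$, set
$$h(u)=C\big(u^{-2D/(D+1)}+\sqrt K/u\big)\log n.$$

*Step 1: covering.* Fix $2n$ positions, and let $\nu(\Delta)$ be the largest value of $|\langle\Delta,x_\omega\rangle|$ among them. We show that $\mathbb G$ is covered by $e^{h(u)}$ balls of $\nu$-radius $2u$.

By Fact 3, a Frobenius ball of radius $s$ is covered by $\exp(Cs^2u^{-2}\log n)$ balls of $\nu$-radius $u$. If $u\sqrt K>1$, taking $s=1$ proves the claim.

Otherwise, let $r=\lceil r_0\rceil$, where $r_0=\min\{u^{-2/(D+1)},1/(u\sqrt K)\}\ge1$. For $\Delta\in\mathbb G$, let $\mathbf P_d$ project onto the leading $\min\{r,K\}$ left singular vectors of $\Delta_{(d)}$. Put $\Delta_1=\Delta\times_1\mathbf P_1\dots\times_D\mathbf P_D$. Then
$$\|\Delta-\Delta_1\|_{\rm F}^2\le\sum_d\sum_{k>r}\sigma_k(\Delta_{(d)})^2\le D/r.$$

The tensor $\Delta_1$ has an $r\times\dots\times r$ core in the Frobenius unit ball, and $K\times r$ factors in the spectral unit ball. Take a $u/(D+1)$-net of each of these balls. This covers all possible $\Delta_1$ within Frobenius distance $u$, using at most $(3(D+1)/u)^{r^D+DKr}$ points. Combining it with the cover of the remainder, the logarithm of the covering number is at most
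$$C\big(r^D+Kr+1/(ru^2)\big)\log n\le h(u).$$

*Step 2: double sampling.* Let $\epsilon_u=C'h(u)/n$, with $C'$ large. Consider the event that some $\Delta\in\mathbb G$ vanishes on the sample and satisfies $P(|\langle\Delta,x_\omega\rangle|>4u)\ge\epsilon_u$. Given such a $\Delta$, a second sample of size $n$ contains at least $n\epsilon_u/2$ points with $|\langle\Delta,x_\omega\rangle|>4u$, with probability at least $1/2$. This follows from Chebyshev's inequality, as $n\epsilon_u\ge8$.

Condition on the $n$ unordered pairs formed by corresponding draws of the two samples, and fix a cover from Step 1. If both events occur, some center has modulus at most $2u$ on the whole first sample, and above $2u$ on at least $n\epsilon_u/2$ points of the second. For a fixed center, the random order within the pairs makes this happen with probability at most $2^{-n\epsilon_u/2}$. The original event thus has probability at most
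$$2e^{h(u)}2^{-n\epsilon_u/2}\le n^{-2}.$$

*Step 3: summing over scales.* With probability at least $1-1/n$, the event of Step 2 fails for all dyadic $u\in[1/n,1]$. Integrating the tail over the intervals $[4u,8u]$ shows that every $\Delta\in\mathbb G$ that vanishes on the sample satisfies
$$\sum_\omega P(\omega)|\langle\Delta,x_\omega\rangle|\le\frac8n+\sum_u4u\min\{1,\epsilon_u\}\le C\Big(\frac{\log n}n\Big)^{(D+1)/(2D)}+\frac{C\sqrt K\log^2n}n.$$
For the last inequality, split the sum at $u=(\log n/n)^{(D+1)/(2D)}$ and use $2D/(D+1)>1$.

The hypothesis on $n$ gives $\sqrt K\le n^{(D+1)/(2D^2)}$. For $D\ge3$,
$$\frac{D+1}{2D^2}+\frac{D+1}{2D}=\frac{(D+1)^2}{2D^2}<1,$$
so the second term is absorbed by the first. The theorem follows from (11). ∎
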